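# Recurrence of spurious loops in planar Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

At the parameter where a hole is about to open in a Gaussian-smoothed planar density, Ren (2026) proved for two model families that the kernel estimate has no loop with probability tending to one. I show that this conclusion cannot be made almost sure. In the Gaussian-difference model, and in the circular models with positive observation error, a single growing sample produces spurious loops at infinitely many sample sizes. An integral test determines their size. In particular, the longest degree-one bar $L_n$ satisfies $\limsup nL_n/\log\log\log n=C$ almost surely, with an explicit constant $C>0$. The probability of seeing no loop between sample sizes $n$ and $n^a$ tends to $a^{-\chi}$, with an explicit $\chi\in(0,1)$. The same integral test determines how much extra smoothing suppresses the loops. The cause is the recurrence of planar random walk: for uniform spheres in dimension $d\ge3$, spurious bars of degree $d-1$ eventually stop. For an arbitrary compactly supported planar density, loops appear infinitely often exactly when the population smoother has a critical point with positive semidefinite Hessian.

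**Keywords:** Persistent homology, kernel density estimation, critical bandwidth, integral test, planar random walk

**MSC Classification:** 62G07, 60F15, 55N31, 60G50

## Introduction

When observations accumulate, an estimated barcode can be recomputed after each new point. If the smoothed population has no hole, one would like the estimate to show none from some sample size onward. A small error probability at each fixed sample size does not guarantee this. This paper asks whether the errors stop at the boundary between populations with and without a hole.

Ren (2026) studied that boundary for a planar Gaussian kernel density estimator with fixed kernel variance $H$. In Ren's Gaussian-difference and circular models, the critical population smoother decreases along every ray and has the local form $\text{const}-b|x|^4$. Let $L_n$ be the longest degree-one bar of the estimator's superlevel filtration. Under a parameter displacement $sn^{-1/3}$, Ren found the limit law of $n^{2/3}L_n$ and proved that $\Pr(L_n>0)\to0$ for $s\le0$. At $s=0$ the sampling law does not depend on $n$, so one can follow a single sample and ask whether $L_n=0$ eventually.

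**Main results and contributions.** The answer is negative in all these models except the noiseless circular ones. Let $\sigma_0^2$ and $\sigma_1^2$ be the variances of the scalar and trace-free coordinates of one observation's contribution to the Hessian at the origin. Outside the noiseless case $\sigma_0>0$, and Section 2 gives
$$
\limsup_{n\to\infty}\frac{nL_n}{\log\log\log n}=\frac{\sigma_0^2}{8b}\quad\text{a.s.},
$$
$$
\Pr(L_j=0\text{ for all }n\le j\le n^a)\longrightarrow a^{-\chi}\quad(a>1),\qquad
\chi=1-\frac{\sigma_1}{\sqrt{\sigma_0^2+\sigma_1^2}}.
$$
Ren's limit law is driven by the empirical gradient, and the Hessian is an error term there. Here the gradient variance drops out of both formulas. The gradient selects the sample sizes at which a loop is possible, and the Hessian decides whether it appears.

The paper makes three contributions.

1. It gives a necessary and sufficient integral test for the recurrence of spurious loops. The test yields sharp lower bounds on the length threshold and on the extra smoothing needed to remove them.
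2. It shows that the sample sizes carrying a loop have Poisson avoidance probabilities in the limit, on the time scale $\log\log n$.
3. It identifies the role of the plane. The corresponding errors stop in dimension at least three. For planar laws with a density, every critical point of the smoother with positive semidefinite Hessian produces loops infinitely often.

**Related work.** The closest work is Ren (2026). I take from it the models, the quartic approximation with its critical tilt, the topological foundations of the statistic, and the growing-region method of exterior control. Persistence stability (Cohen-Steiner et al. 2007) and the confidence sets of Fasy et al. (2014) bound spurious bars by the uniform estimation error, which is of order $n^{-1/2}$. Chazal et al. (2018) match empirical and population critical points when the smoother is Morse. These results do not decide whether spurious bars stop at a degenerate point.

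The critical bandwidth used below is a loop analogue of the one introduced for modes by Silverman (1981). Mammen, Marron and Fisher (1992), Hall and Ooi (2004), and Geshkovski, Rigollet and Sun (2024) study spurious modes in one dimension, in distribution or expectation, with shrinking bandwidths. Adler, Bobrowski and Weinberger (2014) study spurious homology caused by sample tails. The loops considered here form at the population maximum.

The random-walk ideas are classical. Dvoretzky and Erdős (1951) determined escape rates in dimension at least three, and Lemma A.1 is a quantitative form of a hitting estimate of Spitzer (1958). Erdős and Taylor (1960) found a triple logarithm in the number of planar returns. Gut (1986) showed how the law of the iterated logarithm changes along sparse subsequences. What is added here is a two-sided reduction of the barcode events to marked planar returns, accurate enough for an exact test.

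Sections 1–2 state the setting and the planar results, and Sections 3–5 prove them. Section 6 treats other dimensions and other laws, and Section 7 interprets the results. Appendices A–C contain the Brownian estimates, the local analysis, and the verification of the models.

## 1 Model and conventions

Let $d\ge2$ and $\phi_h(x)=(2\pi h)^{-d/2}e^{-|x|^2/(2h)}$. For one infinite iid sequence $X,X_1,X_2,\dots$ with law $P$, put
$$
\widehat f_{n,h}(x)=\frac1n\sum_{i=1}^n\phi_h(x-X_i),\qquad m_h=P*\phi_h .
$$
Let $L_n(h)$ be the length of the longest bar in degree $d-1$ of the closed superlevel filtration of $\widehat f_{n,h}$ on $\mathbb R^d$, over a fixed field. It is zero if there is no bar. Fix $H>0$, write $L_n=L_n(H)$, and define the critical kernel variance
$$
\widehat H_n=\sup\{h>0:L_n(h)>0\},\qquad \sup\varnothing=0 .
$$

The following conditions involve constants $b,\sigma_g,c_0>0$ and $\lambda\ge0$.

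**(M1)** $P$ is centrally symmetric, $m_H(x)=m_H(0)-b|x|^4+O(|x|^6)$ near zero, and $\operatorname{Cov}\nabla\phi_H(X)=\sigma_g^2I$.

**(M2)** $\mathbb Ee^{|X|^2/\gamma}<\infty$ for all $\gamma>2\lambda$, and $m_h\ge c_0\phi_{\lambda+h}$ for all $h\ge H/2$.

**(M3)** For each $\delta>0$ there are $c_\delta>0$ and $\delta'\in(0,H/2)$ such that
$$
-x\cdot\nabla\log m_h(x)\ge c_\delta|x|^2/(\lambda+h)
$$
whenever $h\ge H+\delta$, and also whenever $h\ge H-\delta'$ and $|x|\ge\delta$.

**(M4)** $d=2$, and the coordinates defined by
$$
D^2\phi_H(X)=\begin{pmatrix}V_0+V_1&V_2\\V_2&V_0-V_1\end{pmatrix}
$$
have covariance $\operatorname{diag}(\sigma_0^2,\sigma_1^2,\sigma_1^2)$, with $\sigma_1>0$.

Appendix C verifies all four conditions for Ren's two models at the critical parameter.

- *Gaussian difference.* For $H^2<q<1$, the density is $(\phi_1-\varepsilon_*q\phi_q)/(1-\varepsilon_*q)$, where $\varepsilon_*=(q+H)^2/\{q(1+H)^2\}$. Here $\lambda=1$.
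- *Circular design.* $X=\sqrt{2(H+\lambda)}\,\Theta+\zeta$, with $\zeta\sim N(0,\lambda I)$ independent of $\Theta\in S^1$. The law of $\Theta$ is centrally symmetric and matches the uniform moments through degree four.

Among these examples, $\sigma_0=0$ only for circular designs with $\lambda=0$. For $d\ge3$, conditions (M1)–(M3) hold for $X=\sqrt{d(H+\lambda)}\,\Theta+\zeta$ with $\Theta$ uniform on $S^{d-1}$.

Throughout, write
$$
\beta=4(d+2)b,\qquad g_n=\nabla\widehat f_{n,H}(0),\qquad M_n=D^2\widehat f_{n,H}(0),\qquad S_n=ng_n .
$$
Under (M1), $S_n$ and $nM_n$ are centered random walks with bounded steps. The symbols $C$ and $c_1$ denote positive constants that may change between lines. "Eventually" means almost surely for all sufficiently large values of the index, and "i.o." means infinitely often.

## 2 Main theorems

Assume (M1)–(M4), so that $d=2$ and $\beta=16b$.

**The scales.** Near the origin, the estimator is approximately a constant plus
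$$
g_n\cdot x+\tfrac12x^\top M_nx-b|x|^4 .
$$
A positive definite $M_n$ of size $n^{-1/2}$ creates a depression of radius $n^{-1/4}$ and depth $n^{-1}$. This depression survives the tilt only when $|S_n|$ is at most of order $n^{1/4}$. A planar walk comes that close to zero during $e^k\le n<e^{k+1}$ with probability about $2/k$. There are therefore about $2\log\log n$ opportunities before time $n$. The square of the largest of that many Gaussian variables is of order $\log\log\log n$.

For independent standard normal variables $Z_0,Z_1,Z_2$, set
$$
\xi=\sigma_0Z_0-\sigma_1\sqrt{Z_1^2+Z_2^2},\qquad p(c)=\Pr(\xi>c).
$$
Thus $\xi$ is the smaller eigenvalue of the Gaussian limit of $\sqrt nM_n$. The function $p$ is Lipschitz, since the Rayleigh density is bounded.

Put $H_n(c)=H+c/(\beta\sqrt n)$. Let $E_n(c)$ denote any one of the three families of events
$$
\{L_n(H_n(c))>0\},\qquad \{\widehat H_n>H_n(c)\},\qquad \Big\{L_n>\frac{c^2}{16bn}\Big\},
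\tag{2.1}
$$
where the third is used only for $c\ge0$. Initial indices with $H_n(c)\le0$ are ignored.

**Theorem 2.1 (Integral test).** *Assume (M1)–(M4). For each family in (2.1) and every nondecreasing sequence $(c_n)$, nonnegative in the third case,*
$$
\Pr\{E_n(c_n)\text{ i.o.}\}=
\begin{cases}0,&\displaystyle\sum_{n\ge2}\frac{p(c_n)}{n\log n}<\infty,\\[2mm]
1,&\text{otherwise.}\end{cases}
$$

**Corollary 2.2 (Triple logarithm).** *If also $\sigma_0>0$, then almost surely $L_n>0$ infinitely often, and*
$$
\limsup_{n\to\infty}\frac{nL_n}{\log\log\log n}=\frac{\sigma_0^2}{8b},\qquad
\limsup_{n\to\infty}\frac{\sqrt n\,(\widehat H_n-H)}{\sqrt{2\log\log\log n}}=\frac{\sigma_0}{16b}.
$$

*Proof.* We have $c_1\Pr(\sigma_0Z_0>c+1)\le p(c)\le\Pr(\sigma_0Z_0>c)$. For $c_n=\sigma_0(2a\log\log\log n)^{1/2}$, this gives $p(c_n)=(\log\log n)^{-a+o(1)}$. The series converges for $a>1$ and diverges for $0<a<1$. ∎

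**Theorem 2.3 (Times of occurrence).** *Assume (M1)–(M4). Fix a family in (2.1), an admissible $c$, and a finite union $\mathcal I$ of bounded intervals, of total length $|\mathcal I|$. Then*
$$
\Pr\{\text{no }E_j(c)\text{ occurs with }\log\log j-\log\log n\in\mathcal I\}\longrightarrow e^{-2p(c)|\mathcal I|}.
$$
*In particular, for $a>1$,*
$$
\Pr(L_j=0\text{ for all }n\le j\le n^a)\longrightarrow a^{-\chi},\qquad
\chi=2p(0)=1-\frac{\sigma_1}{\sqrt{\sigma_0^2+\sigma_1^2}}.
$$

**Remark (Noiseless circles).** If $\sigma_0=0$, then $p(0)=0$, so $L_n=0$ eventually. For $c<0$ we have $p(c)=1-e^{-c^2/(2\sigma_1^2)}$. For $a>0$, Theorem 2.1 then shows that loops recur at kernel variance $H-n^{-1/2}(\log\log n)^{-a}$ exactly when $a\le1/2$.

## 3 The statistic as a depth

**Lemma 3.1.** *For $f=\widehat f_{n,h}$,*
$$
L_n(h)=\sup\{y-f(x):x\text{ lies in a bounded component of }\{f<y\}\},
$$
*with $\sup\varnothing=0$.*

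*Proof.* The positive superlevel sets are compact and locally contractible, and the barcode consists of finitely many finite bars. This is Proposition B.6 of Ren (2026), whose proof by analytic triangulation and radial retraction does not use the dimension.

Let $y>y'>0$. By natural Alexander duality (Hatcher 2002, §3.3), the map $H_{d-1}(\{f\ge y\})\to H_{d-1}(\{f\ge y'\})$ is dual to
$$
\widetilde H_0(\{f<y'\}\cup\{\infty\})\longrightarrow\widetilde H_0(\{f<y\}\cup\{\infty\}).
$$
This map is nonzero exactly when some $x$ with $f(x)<y'$ lies in a bounded component of $\{f<y\}$. Take the supremum of $y-y'$ over nonzero maps. ∎

I use three consequences.

**(D1)** If $L_n(h)>0$, then $f$ has a local minimum.

**(D2)** If $f\ge f(x)+\ell$ on a sphere enclosing $x$, then $L_n(h)\ge\ell$. In particular, $L_n(h)>0$ if the outward derivative of $f$ is positive on a whole sphere.

**(D3)** Suppose every point is joined to infinity by a path on which $f$ exceeds its initial value by at most $\ell$. Then $L_n(h)\le\ell$.

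By stability, $L_n(h)$ is continuous in $h$ and the sample. Hence $\widehat H_n$ is measurable.

## 4 Exterior control

The exterior estimate is needed almost surely and simultaneously in the bandwidth.

**Lemma 4.1.** *Assume (M1)–(M3). Fix $\delta>0$ and take $\delta'$ from (M3). Eventually both of the following hold.*

*(a) $x\cdot\nabla\widehat f_{n,h}(x)<0$ for all $|x|\ge\delta$ and $H-\delta'\le h\le H+\delta$.*

*(b) For every $h\ge H+\delta$, the function $\widehat f_{n,h}$ has no local minimum.*

*Proof.* **Large radii and bandwidths.** Choose $2\lambda<\gamma<2\lambda+H$ and put $R_n^2=\gamma\log n$. By (M2), $\sum_n\Pr(e^{|X|^2/\gamma}>n)<\infty$. Thus $\max_{i\le n}|X_i|\le R_n$ eventually, and every kernel then decreases radially on $|x|>R_n$. Also
$$
D^2\log\widehat f_{n,h}=h^{-2}\Sigma-h^{-1}I,
$$
where $\Sigma\preceq R_n^2I$ is the covariance of the kernel-weighted sample. This proves (b) for $h>R_n^2$.

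**Relative fluctuations.** It remains to consider $|x|\le R_n$ and $H/2\le h\le R_n^2$. On this region, (M2) and $\gamma<2\lambda+H$ give $m_h(x)\ge n^{3\kappa-1}$ for some $\kappa>0$ and all large $n$.

For a spatial derivative $\partial$ of order one or two, $|\partial\phi_h|\le C$ and $(\partial\phi_h)^2\le C\phi_h$, uniformly in $h\ge H/2$. Bernstein's inequality yields
$$
\Pr\{|\partial(\widehat f_{n,h}-m_h)(x)|>n^{-\kappa}m_h(x)\}\le2e^{-c_1n^\kappa}.
$$
All functions involved have deterministic Lipschitz constants in $(x,h)$. An $n^{-2}$-net of the region has polynomial size, and its interpolation error is $o(n^{-\kappa}m_h(x))$. By Borel–Cantelli, eventually
$$
|\nabla(\widehat f_{n,h}-m_h)(x)|+\|D^2(\widehat f_{n,h}-m_h)(x)\|\le Cn^{-\kappa}m_h(x)
\tag{4.1}
$$
throughout the region.

**Population signal.** Wherever (M3) applies in this region,
$$
x\cdot\nabla\widehat f_{n,h}(x)\le m_h(x)|x|\Big(Cn^{-\kappa}-\frac{c_\delta|x|}{\lambda+R_n^2}\Big).
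$$
This proves (a). For $h\ge H+\delta$, it also confines every critical point to $|x|\le Cn^{-\kappa}\log n$. Letting $x\to0$ in (M3) and using (M2) gives
$$
D^2m_h(0)\preceq-c_1(\log n)^{-1-d/2}I .
$$
Third derivatives are uniformly bounded. By (4.1), the empirical Hessian is therefore negative definite at each such critical point. This proves (b). ∎

## 5 Proof of Theorems 2.1 and 2.3

**Coupling.** I use the following theorem of Zaitsev (1998; see Zaitsev 2002, Corollary 2). Centered iid vectors with a finite exponential moment can be coupled with iid Gaussian vectors of the same covariance so that the partial sums differ by $O(\log n)$ almost surely. On a suitable probability space, therefore,
$$
|S_n-\sigma_gB(n)|+\|nM_n-W(n)\|=O(\log n)\quad\text{a.s.}
\tag{5.1}
$$
Here $B$ is a standard planar Brownian motion, and $W$ is a symmetric-matrix Brownian motion with $\lambda_{\min}(W(1))$ distributed as $\xi$. The function $\nabla\phi_H$ is odd and $D^2\phi_H$ is even. By central symmetry their cross-covariance vanishes, so $B$ and $W$ are independent.

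**Returns and marks.** For $k\ge1$ put
$$
J_k=[e^k,e^{k+1}),\qquad r_k=e^{k/4}k^{-4},\qquad \bar r_k=e^{k/4}k^4,
$$
$$
\tau_k=\inf\{t\ge e^k:|B(t)|\le r_k\},\qquad A_k=\{\tau_k\in J_k\}.
$$
Define $\bar\tau_k$ and $\bar A_k$ in the same way from $\bar r_k$.

On $A_k$, let $k'$ be the largest index below $k$ for which $A_{k'}$ occurs, and put $\tau'=\tau_{k'}$. Put $\tau'=0$ if there is no such index. Define
$$
\xi_k=\frac{\lambda_{\min}(W(\tau_k)-W(\tau'))}{\sqrt{\tau_k-\tau'}} .
$$
Off $A_k$, let $\xi_k$ be an auxiliary independent copy of $\xi$. Given $B$, the increments used are over disjoint intervals. Hence the $\xi_k$ are iid copies of $\xi$, independent of $B$.

The reflection principle, a union bound over subintervals, and Borel–Cantelli show that eventually, for all $t,t'\le e^{k+1}$,
$$
\begin{aligned}
\|W(t)\|&\le ke^{k/2},\\
\|W(t)-W(t')\|&\le e^{k/2}k^{-2}&&\text{if }|t-t'|\le e^kk^{-6},\\
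|B(t)-B(t')|&\le k&&\text{if }|t-t'|\le1 .
\end{aligned}
\tag{5.2}
$$
Indeed, each failure probability is at most $Ce^{k-c_1k^2}$. Lemma A.2(c) gives $k-k'\ge\sqrt k/2$ eventually. So $\tau'/\tau_k$ and $\|W(\tau')\|/\sqrt{\tau_k}$ decay faster than every power of $k$.

Write $\mu_n=\sqrt n\,\lambda_{\min}(M_n)$. By (5.1) and (5.2), eventually on $A_k$,
$$
|\mu_n-\xi_k|\le1/k\qquad\text{for all }n\in J_k\text{ with }|n-\tau_k|\le e^kk^{-6}.
\tag{5.3}
$$

**Loops within one block.** Put $\ell_n=4\sqrt{bnL_n}$.

**Proposition 5.1.** *Eventually in $k$, the following hold.*

*(a) If $n\in J_k$, $c\ge-k$, and $L_n(H_n(c))>0$, then $A_k$ occurs and $c\le\xi_k+2/k$. If $n\in J_k$ and $L_n>0$, then $\ell_n\le\xi_k+4/k$.*

*(b) If $A_k$ occurs, there is an integer $n\in J_k$ such that $\ell_n\ge\xi_k-2/k$ and $L_n(H_n(c))>0$ for all $c\in[-k,\xi_k-2/k]$.*

*Proof.* In (a), Proposition B.2(a) and (5.1) give $|B(n)|\le\bar r_k$. By Lemma A.2(a,b), $A_k$ occurs, and both $n$ and $\tau_k$ lie in $[\bar\tau_k,\bar\tau_k+e^kk^{-6}]$. Proposition B.2(a) and (5.3) now bound $c$. If $L_n>0$, the case $c=0$ gives $\xi_k\ge-2/k$. Proposition B.2(c) then gives $\ell_n\le\xi_k^++2/k\le\xi_k+4/k$.

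For (b), take an integer $n\in J_k$ with $|n-\tau_k|\le1$. By (5.1) and (5.2),
$$
|S_n|\le\sigma_gr_k+O(k)\le n^{1/4}(\log n)^{-3}.
$$
Apply Proposition B.2(b,c) and (5.3). ∎

**The integral test.** Put $\tilde c_k=c_{\lceil e^k\rceil}$, so that $\tilde c_k\le c_n\le\tilde c_{k+1}$ for $n\in J_k$. For each family in (2.1), Proposition 5.1 gives, eventually, the implications
$$
A_k\cap\{\xi_k>\tilde c_{k+1}+2/k\}
\ \Longrightarrow\ \bigcup_{n\in J_k}E_n(c_n)
\ \Longrightarrow\ A_k\cap\{\xi_k>\tilde c_k-5/k\}.
\tag{5.4}
$$
For deterministic $y_k$, the events $A_k\cap\{\xi_k>y_k\}$ are independent given $B$, with conditional probabilities $p(y_k)\mathbf 1_{A_k}$. Apply the two Borel–Cantelli lemmas and Lemma A.3(a). These events occur infinitely often with probability zero or one, according as $\sum p(y_k)/k$ converges or diverges.

Since $p$ is Lipschitz, shifts of order $1/k$ do not affect convergence. Both ends of (5.4) are thus governed by $\sum p(\tilde c_k)/k$. Finally, $p(c_n)$ is monotone and $\sum_{n\in J_k}(n\log n)^{-1}\asymp1/k$. So this series converges exactly when the series in Theorem 2.1 does. ∎

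**The occurrence limit.** Consider the integers $j$ with $\log\log j-\log\log n\in\mathcal I$. Let $\mathcal K_n^+$ index the blocks containing some such $j$, and let $\mathcal K_n^-$ index the blocks all of whose integers are of this kind. Both index sets move off to infinity, and $\sum_{k\in\mathcal K_n^\pm}2/k\to2|\mathcal I|$. By Lemma A.3(b), each count $N_n^\pm=\sum_{k\in\mathcal K_n^\pm}\mathbf 1_{A_k}$ converges in law to a Poisson variable with mean $2|\mathcal I|$.

Fix $\eta>0$. By (5.4), the probability in Theorem 2.3 lies between
$$
\mathbb E\{1-p(c-\eta)\}^{N_n^+}-o(1)\quad\text{and}\quad\mathbb E\{1-p(c+\eta)\}^{N_n^-}+o(1).
$$
Let $n\to\infty$ and then $\eta\to0$. For the last assertion, take $\mathcal I=[0,\log a]$ and compute
$$
p(0)=\mathbb E\big[\mathbf 1_{\{Z_0>0\}}(1-e^{-\sigma_0^2Z_0^2/(2\sigma_1^2)})\big]
=\frac12\Big(1-\frac{\sigma_1}{\sqrt{\sigma_0^2+\sigma_1^2}}\Big).\qquad∎
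$$

## 6 Other dimensions and other laws

The first result gives the lower envelope of $\widehat H_n$ and shows that the recurrence disappears above dimension two.

**Theorem 6.1.** *Assume (M1)–(M3), with $d\ge2$. Almost surely,*
$$
\liminf_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/3}(\widehat H_n-H)=-\frac3\beta(2b\sigma_g^2)^{1/3}.
$$
*If $d\ge3$, then eventually $\widehat H_n<H-n^{-1/3}(\log n)^{-2}$, and in particular $L_n=0$.*

*Proof.* Proposition B.1 gives
$$
\beta(H-\widehat H_n)=3b^{1/3}|S_n/n|^{2/3}+O(n^{-1/2}\log n)\quad\text{a.s.}
$$
The law of the iterated logarithm states that $\limsup|S_n|/\sqrt{2n\log\log n}=\sigma_g$, which proves the first assertion.

For $d\ge3$, standard Brownian motion eventually has norm at least $\sqrt t/(\log t)^2$ (Dvoretzky and Erdős 1951). Zaitsev's coupling transfers this bound to $S_n$, up to a constant. Thus $H-\widehat H_n\ge c_1n^{-1/3}(\log n)^{-4/3}$ eventually. ∎

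In the plane, the qualitative conclusion needs neither symmetry nor a quartic profile.

**Theorem 6.2.** *Let $P$ have a Lebesgue density on $\mathbb R^2$, and let $H>0$.*

*(a) If $m_H$ has a critical point with positive semidefinite Hessian, then $L_n>0$ infinitely often, almost surely.*

*(b) If $m_H$ has no such point and $P$ has compact support, then $L_n=0$ eventually.*

*Proof.* Let $x_0$ be a point as in (a). Put
$$
S_n'=n\nabla\widehat f_{n,H}(x_0),\qquad T_n=nD^2(\widehat f_{n,H}-m_H)(x_0).
$$
Then $(S_n',T_n)$ is a centered walk in $\mathbb R^5$ with bounded steps. Up to an additive constant, each nonzero linear functional of a step is a nonzero polynomial in $X$ times $\phi_H(x_0-X)$. This is a nonconstant analytic function of $X$, so its law has no atoms. Hence the step covariance is nonsingular, and the characteristic function has modulus less than one away from zero.

For such a walk in $\mathbb R^m$, the local limit theorem of Stone (1965) applies. The probability of lying in $y+[0,1)^m$ at time $n$ is $n^{-m/2}\{\varphi(y/\sqrt n)+o(1)\}$, uniformly in $y$, where $\varphi$ is the limiting Gaussian density. For fixed $K>0$, set
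$$
F_n=\{S_n'\in[0,1)^2,\ T_n\succeq K\sqrt n\,I\}.
$$
The set $\{T:\|T-2K\sqrt nI\|\le K\sqrt n\}$ contains at least $c_1n^{3/2}$ disjoint unit cubes. So $\Pr(F_n)\ge c_1/n$ for large $n$. Applying the local limit theorem to $S'$ alone gives
$$
\Pr(F_n\cap F_j)\le C\Pr(F_n)/(j-n),\qquad j>n .
$$
It follows that
$$
\sum_{n,j\le N}\Pr(F_n\cap F_j)\le C\Big(\sum_{n\le N}\Pr(F_n)\Big)^2
$$
for large $N$. By the lemma of Kochen and Stone (1964), $F_n$ occurs infinitely often with positive probability. The Hewitt–Savage law raises this probability to one.

Let $C_3$ bound the operator norm of $D^3\phi_H$. On $F_n$, the empirical Hessian is at least $KI/(2\sqrt n)$ on the disk of radius $K/(2C_3\sqrt n)$ about $x_0$. The outward derivative on its boundary is at least $\{K^2/(4C_3)-\sqrt2\}/n$. This is positive for large $K$, and (D2) proves (a).

In (b), all empirical critical points lie in a fixed disk containing the support. On that disk $\widehat f_{n,H}\to m_H$ in $C^2$ almost surely, by the net argument in Appendix B.1. If $L_n>0$ infinitely often, (D1) supplies local minima along a subsequence. Any accumulation point is a critical point of $m_H$ with positive semidefinite Hessian, a contradiction. ∎

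## 7 Statistical interpretation and further directions

Ren's rule $\mathbf 1_{\{L_n>0\}}$ has asymptotic level zero at the critical law. When $\sigma_0>0$, applying it after every observation nevertheless gives a false alarm with probability one, however late the monitoring starts. For circular designs with $H=\lambda$, which include Ren's circular simulations, Appendix C gives $\chi=1-\sqrt{23/60}\approx0.381$. The limiting probability of a false alarm between $n$ and $n^2$ is then about $0.232$.

The rule can be repaired at that law by requiring $L_n>a\,n^{-1}\log\log\log n$. By Corollary 2.2, false alarms stop if $a>\sigma_0^2/(8b)$ and continue if $a<\sigma_0^2/(8b)$. This threshold is $o(n^{-2/3})$. Ren's length and occurrence limits therefore show that it leaves the limiting power unchanged for every fixed $s>0$.

The results concern the continuous estimator under a fixed law. The proofs have error terms that decay only logarithmically, and I make no claim about accuracy at moderate sample sizes. For the general degenerate points of Theorem 6.2, the frequency and size of the recurring loops remain open.

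## Appendix A Probability estimates

This appendix concerns the planar Brownian motion $B$ and the notation of Section 5.

### A.1 Hitting a small disk

**Lemma A.1.** *Let $0<s<t$, $0<r^2\le t$, and $u>e^2r^2$. For any starting point $x$, the probability $q$ that $|B|\le r$ at some time in $[s,t)$ satisfies*
$$
\frac{e^{-(|x|+r)^2/(2s)}\log(t/s)}{1+\log(2t/r^2)}\le q\le\frac{\log\{(t+u)/s\}}{\log(u/r^2)-2}.
$$

*Proof.* The Gaussian density gives
$$
\frac{r^2}{2v}e^{-(|y|+r)^2/(2v)}\le\Pr{}_y(|B(v)|\le r)\le\min\Big(1,\frac{r^2}{2v}\Big).
$$
The expected time in the disk during $[s,t+u]$ is at most $\frac{r^2}2\log\{(t+u)/s\}$. After a hit, the expected time in the disk during the next $u$ time units is at least
$$
\frac{r^2}2\int_{2r^2}^u\Big(1-\frac{2r^2}v\Big)\frac{dv}v\ge\frac{r^2}2\{\log(u/r^2)-2\}.
$$
The strong Markov property gives the upper bound.

The expected time in the disk during $[s,t)$ is at least $\frac{r^2}2e^{-(|x|+r)^2/(2s)}\log(t/s)$. Given a hit, it is at most
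$$
\int_0^t\min\Big(1,\frac{r^2}{2v}\Big)dv=\frac{r^2}2\{1+\log(2t/r^2)\}.
$$
This gives the lower bound. ∎

Apply the lemma to $J_l$ with $u=e^l/l$. For either radius, both denominators equal $l/2+O(\log l)$. Hence
$$
\Pr(A_l),\ \Pr(\bar A_l)=\frac2l\Big\{1+O\Big(\frac{\log l}l\Big)\Big\}.
\tag{A.1}
$$
For $l\ge k+2$, restart the motion at $\tau_k$ and take $s=e^l-\tau_k$ and $t=e^{l+1}-\tau_k$. On $A_k$, uniformly for large $k$,
$$
\Pr(A_l\mid\mathcal F_{\tau_k})=\frac2l\Big\{1+O\Big(e^{k-l}+\frac{\log l}l\Big)\Big\},
\tag{A.2}
$$
where $(\mathcal F_t)$ is the filtration of $B$.

### A.2 Returns are short and separated

**Lemma A.2.** *Eventually in $k$:*

*(a) $\bar A_k$ implies $A_k$;*

*(b) on $\bar A_k$, every $t\in J_k$ with $|B(t)|\le\bar r_k$ satisfies $t<\bar\tau_k+e^kk^{-6}$;*

*(c) on $A_k$, no $A_l$ with $k<l\le k+\sqrt k$ occurs.*

*Proof.* In each case the failure probabilities are summable. For (a), $A_k\subset\bar A_k$, and (A.1) gives $\Pr(\bar A_k\setminus A_k)=O(k^{-2}\log k)$.

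For (b), restart at $\bar\tau_k$ and apply Lemma A.1 with $s=e^kk^{-6}$, $t=e^{k+2}$, $u=e^k$, and $r=\bar r_{k+1}$. The conditional probability of such a late visit is $O(k^{-1}\log k)$. Multiplication by $\Pr(\bar A_k)$ gives a summable bound.

For (c), suppose that $A_k$ and $A_{k+1}$ occur without such a late visit. Then $\tau_{k+1}\in[e^{k+1},e^{k+1}+e^kk^{-6})$. By Lemma A.1 with $u=e^kk^{-6}$, this has probability $O(k^{-6})$. The remaining values of $l$ contribute $O(k^{-3/2})$, by (A.1) and (A.2). ∎

### A.3 Counting returns

**Lemma A.3.** *(a) Let $p_k\in[0,1]$. The sum $\sum p_k\mathbf 1_{A_k}$ is almost surely finite if $\sum p_k/k<\infty$, and almost surely infinite otherwise.*

*(b) Let $\mathcal K_n$ be finite sets with $\min\mathcal K_n\to\infty$ and $\sum_{k\in\mathcal K_n}2/k\to\alpha<\infty$. Then $N_n=\sum_{k\in\mathcal K_n}\mathbf 1_{A_k}$ converges in law to a Poisson variable with mean $\alpha$.*

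*Proof.* The convergent case of (a) follows by taking expectations. For the divergent case, (A.1) and (A.2) give
$$
\sum_{l\ge k}|\operatorname{Cov}(\mathbf 1_{A_k},\mathbf 1_{A_l})|
\le2\Pr(A_k)+\sum_{l\ge k+2}\frac C{kl}\Big(e^{k-l}+\frac{\log l}l\Big)\le\frac Ck .
$$
The variance of a partial sum is thus at most a constant times its mean. By Chebyshev's inequality the partial sums diverge in probability. They are monotone, so they diverge almost surely.

For (b), let $N_n^{(j)}$ count the tuples $k_1<\dots<k_j$ in $\mathcal K_n$ whose gaps are all at least two and for which every $A_{k_i}$ occurs. By successive conditioning in (A.2), the probability for one such tuple is $\prod_i(2/k_i)$ times a bounded factor. This factor tends to one as $k_1$ and all gaps tend to infinity.

In the sum of $\prod_i(2/k_i)$ over all tuples, those with two entries within a fixed distance $D$ contribute $O(D/\min\mathcal K_n)$. Hence $\mathbb EN_n^{(j)}\to\alpha^j/j!$.

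This also bounds the factorial moments of the counts over even indices and over odd indices. So every moment of $N_n$ is bounded. By Lemma A.2(c), $N_n^{(j)}=\binom{N_n}j$ with probability tending to one. Cauchy–Schwarz now gives $\mathbb E\binom{N_n}j\to\alpha^j/j!$, and the method of moments applies. ∎

## Appendix B Local analysis

Assume (M1)–(M3), with $d\ge2$. All estimates in this appendix hold eventually, simultaneously in $x$ and $h$.

### B.1 Expansion and localization

Put $\epsilon_n=n^{-1/2}\log n$. On $|x|\le1$ and $|h-H|\le H/2$, every spatial derivative of $\widehat f_{n,h}-m_h$ of order at most four is eventually bounded by $\epsilon_n$. To see this, apply Hoeffding's inequality on an $n^{-1}$-net and interpolate using the bounded derivatives of the kernel. The failure probability is at most $Cn^{d+1}e^{-c_1(\log n)^2}$, which is summable. In particular, $|g_n|+\|M_n\|\le C\epsilon_n$.

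Write $w=\beta(H-h)$ and $u=|w|+|x|^2$. Both $\widehat f_{n,h}$ and $m_h$ solve the heat equation $\partial_hf=\frac12\Delta f$. By (M1), $\frac12D^2\Delta m_H(x)=-\beta I+O(|x|^2)$, and $\nabla m_h(0)=0$ for every $h$. Taylor expansion of $m_h$ and the mean value inequality for $\widehat f_{n,h}-m_h$ give
$$
\nabla\widehat f_{n,h}(x)=g_n+(w-4b|x|^2)x+O\big(|x|u^2+\epsilon_n(|x|+|w|)\big),
\tag{B.1}
$$
$$
D^2\widehat f_{n,h}(x)=M_n+(w-4b|x|^2)I-8b\,xx^\top+O(u^2+\epsilon_nu^{1/2}).
\tag{B.2}
$$
When $u\le n^{-1/4}$, these errors are $O(\epsilon_n|x|+\epsilon_n^{3/2})$ and $O(\epsilon_n)$, respectively.

Suppose that $w\le n^{-3/10}$ and that $\widehat f_{n,h}$ has a local minimum at $x$. For a small fixed $\delta$, Lemma 4.1 gives $|x|<\delta$ and $h<H+\delta$. The Hessian at $x$ is positive semidefinite, so (B.2) yields
$$
\min(4b,1)\,u-2w^+\le4b|x|^2-w\le C\epsilon_n+Cu^2 .
$$
Here $u\le C\delta$, so the last term can be absorbed when $\delta$ is small. Therefore
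$$
u\le C(w^++\epsilon_n).
\tag{B.3}
$$

### B.2 The critical bandwidth

**Proposition B.1.** *Put $w_n=3(b|g_n|^2)^{1/3}$. Almost surely, $\beta(H-\widehat H_n)=w_n+O(\epsilon_n)$.*

*Proof.* Note that $w_n=o(n^{-3/10})$. I first show that $L_n(h)>0$ implies $w\ge w_n-C\epsilon_n$. We may assume $w\le n^{-3/10}$. Take a local minimum $x$, which exists by (D1). Then (B.3) gives $u\le n^{-1/4}$.

Testing (B.2) in the direction of $x$, or in any direction if $x=0$, gives $12b|x|^2\le w+C\epsilon_n$. Then (B.1) gives
$$
|g_n|\le(w+C\epsilon_n)|x|-4b|x|^3+C\epsilon_n^{3/2}
\le\frac{(w+C\epsilon_n)^{3/2}}{\sqrt{27b}}+C\epsilon_n^{3/2},
$$
where the last step maximizes over $|x|$. Taking the power $2/3$ proves the claim.

Conversely, let $w=w_n+K\epsilon_n$ with $K\ge1$ fixed. By (B.1), the outward derivative on the sphere $|x|^2=w/(12b)$ is at least
$$
\frac{w^{3/2}-w_n^{3/2}}{\sqrt{27b}}-C\epsilon_nw^{1/2}
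\ge\Big(\frac K{\sqrt{27b}}-C\Big)\epsilon_nw^{1/2},
$$
with $C$ independent of $K$. For large $K$, (D2) gives $L_n(h)>0$. ∎

### B.3 Existence and length at the Hessian scale

Recall that $\mu_n=\sqrt n\,\lambda_{\min}(M_n)$ and $\ell_n=4\sqrt{bnL_n}$.

**Proposition B.2.** *Eventually, the following hold.*

*(a) If $c\ge-\log n$ and $L_n(H_n(c))>0$, then $|S_n|\le n^{1/4}(\log n)^2$ and $c\le\mu_n+1/\log n$.*

*(b) If $|S_n|\le n^{1/4}(\log n)^{-3}$, then $L_n(H_n(c))>0$ for all $c\in[-\log n,\mu_n-1/\log n]$.*

*(c) $\ell_n\le\mu_n^++1/\log n$. Under the hypothesis of (b), also $\ell_n\ge\mu_n-1/\log n$.*

*Proof.* The bandwidth $H_n(c)$ corresponds to $w=-c/\sqrt n$.

(a) Here $w\le\epsilon_n$, so (B.3) gives $u\le C\epsilon_n$ at a local minimum. Equations (B.1) and (B.2) imply
$$
|g_n|\le C\epsilon_n^{3/2},\qquad \lambda_{\min}(M_n)+w\ge-C\epsilon_n^{3/2}.
\tag{B.4}
$$
Both assertions follow.

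(b) Put $a_n=n^{-1/2}/\log n$. We have $|w|\le C\epsilon_n$ and $M_n+wI\succeq a_nI$. By (B.2), the Hessian is at least $a_nI/2$ on the ball of radius $r=\{a_n/(48b)\}^{1/2}$. The outward derivative on its boundary is at least
$$
a_nr/2-|g_n|\ge n^{-3/4}\{c_1(\log n)^{-3/2}-(\log n)^{-3}\}>0 .
$$
Apply (D2).

(c) Take $h=H$. By (B.4), we may assume $|g_n|\le C\epsilon_n^{3/2}$ in proving either inequality. Let $D$ be the ball of radius $K\epsilon_n^{1/2}$ about the origin. For $K$ large and $\delta$ small, (B.1) shows that the estimator decreases radially from $\partial D$ to radius $\delta$. Lemma 4.1 extends this decrease to infinity. Integrating (B.2) twice gives, on $D$,
$$
\widehat f_{n,H}(x)-\widehat f_{n,H}(0)=Q(x)+O(\epsilon_n^{5/2}),\qquad
Q(x)=g_n\cdot x+\tfrac12x^\top M_nx-b|x|^4 .
$$

Let $\nu=\lambda_{\min}(M_n)$, and choose a corresponding unit eigenvector $v$ with $g_n\cdot v\ge0$. On a line $x=y+tv$ with $y\perp v$,
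$$
Q=\text{const}+(g_n\cdot v)t+Ut^2-bt^4,\qquad U=\nu/2-2b|y|^2\le\nu/2 .
$$
Put $t_0=\{U^+/(2b)\}^{1/2}$. From a point with $t\le t_0$, move in the direction of decreasing $t$. The linear term does not increase, and the even part rises by at most $(U^+)^2/(4b)$. On $[t_0,\infty)$ the function is concave. From a point there, it therefore either decreases all the way to $+\infty$, or decreases back to $t_0$, where the previous path can be used.

Follow this path to $\partial D$ and then continue radially outward. By (D3),
$$
L_n\le\frac{(\nu^+)^2}{16b}+C\epsilon_n^{5/2}.
$$
This gives the upper bound on $\ell_n$.

For the lower bound, we may assume $\nu>0$. The sphere $|x|^2=\nu/(4b)$ lies in $D$ when $K$ is large. On it, $Q\ge\nu^2/(16b)-C|g_n|\epsilon_n^{1/2}$. Under the hypothesis of (b), (D2) gives $\ell_n^2\ge\mu_n^2-C(\log n)^{-5/2}$. Hence $\ell_n\ge\mu_n-C(\log n)^{-5/4}$, which suffices. ∎

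## Appendix C Verification for the models

### C.1 Gaussian difference

Condition (M1) is contained in equations (A.1)–(A.6) of Ren (2026). The density lies between $(1-\varepsilon_*)\phi_1$ and $\phi_1/(1-q)$, which gives (M2) with $\lambda=1$. Set
$$
\varepsilon(h)=\frac{(q+h)^2}{q(1+h)^2},\qquad \Lambda_h=\frac1{2(q+h)}-\frac1{2(1+h)}>0 .
$$
Differentiate $m_h$ and use $m_h\le\phi_{1+h}/(1-\varepsilon_*q)$. Whenever the bracket below is positive,
$$
-x\cdot\nabla\log m_h(x)\ge\frac{|x|^2}{1+h}\Big[1-\frac{\varepsilon(H)}{\varepsilon(h)}e^{-\Lambda_h|x|^2}\Big].
$$
Since $\varepsilon$ is strictly increasing, the bracket has a positive lower bound for $h\ge H+\delta$. For $|x|\ge\delta$, it is at least its value at $|x|=\delta$. That value is continuous in $h$ and positive on $[H,H+\delta]$, hence on a slightly larger interval. This proves (M3).

### C.2 Circular designs and spheres

Put $v=\lambda+h$ and $v_*=\lambda+H$. For a unit vector $\omega$, let $F_\omega(z)=\mathbb Ee^{z\omega\cdot\Theta}\ge1$. Then
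$$
m_h(r\omega)=\phi_v(r\omega)\,e^{-dv_*/(2v)}F_\omega(z),\qquad z=\sqrt{dv_*}\,r/v .
$$
This formula and the Gaussian tail of $\zeta$ give (M2). The moments $a_j=\mathbb E(\omega\cdot\Theta)^j$ satisfy $a_2=1/d$ and $a_4=3/\{d(d+2)\}$. They give the expansion in (M1), with $b=m_H(0)/\{4(d+2)v_*^2\}$.

As in equation (C.9) of Ren (2026),
$$
zF_\omega(z)-dF_\omega'(z)=\sum_{j\ge1}\Big(a_{2j}-\frac{d\,a_{2j+2}}{2j+1}\Big)\frac{z^{2j+1}}{(2j)!}>0\qquad(z>0).
$$
For $d=2$, the coefficients are positive because $a_{2j+2}\le a_{2j}$. For the uniform sphere, they are positive because $a_{2j+2}/a_{2j}=(2j+1)/(2j+d)$.

Thus $\varrho_\omega(z)=dF_\omega'(z)/\{zF_\omega(z)\}$ lies in $(0,1)$, and it is also at most $d/z$. By compactness, it is bounded away from one on $z\ge z_0$, uniformly in $\omega$, for each $z_0>0$. Condition (M3) now follows from the identity
$$
-x\cdot\nabla\log m_h(x)=\frac{r^2}v\Big[1-\frac{v_*}v\varrho_\omega(z)\Big].
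$$

### C.3 Covariances

For each rotation-invariant model, the gradient covariance is a positive multiple of $I$. In the plane, identify $X$ with a complex number. Then
$$
V_0=H^{-2}\phi_H(X)\big(|X|^2/2-H\big),\qquad V_1+iV_2=\tfrac12H^{-2}\phi_H(X)X^2 .
$$
These variables are centered because $D^2m_H(0)=0$. Rotation invariance gives (M4), with
$$
\sigma_0^2=H^{-4}\,\mathbb E\big[\phi_H(X)^2(|X|^2/2-H)^2\big],\qquad
\sigma_1^2=\tfrac18H^{-4}\,\mathbb E\big[\phi_H(X)^2|X|^4\big].
$$

For a circular design, every required covariance is the expectation of $e^{-|X|^2/H}$ times a polynomial of degree at most four. Completing the square shows that its conditional expectation given $\Theta$ is a polynomial of degree at most four in $\Theta$. The covariances therefore equal those of the uniform circle. Finally, $\sigma_0=0$ exactly when $|X|^2=2H$ almost surely, which is the noiseless circular case.

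If $H=\lambda$, rescale so that both equal one. Given $\Theta$, weighting by $e^{-|X|^2}$ turns the law of $X$ into $N(2\Theta/3,I/3)$. Under this law, $|X|^2$ has mean $10/9$ and second moment $184/81$. Hence $\sigma_0^2:\sigma_1^2=37:23$, and $\chi=1-\sqrt{23/60}$.

## References

Adler, R.J., Bobrowski, O., Weinberger, S.: Crackle: the homology of noise. Discrete & Computational Geometry **52**, 680–704 (2014). arXiv:1301.1466

Chazal, F., Fasy, B., Lecci, F., Michel, B., Rinaldo, A., Wasserman, L.: Robust topological inference: distance to a measure and kernel distance. Journal of Machine Learning Research **18**(159), 1–40 (2018)

Cohen-Steiner, D., Edelsbrunner, H., Harer, J.: Stability of persistence diagrams. Discrete & Computational Geometry **37**, 103–120 (2007)

Dvoretzky, A., Erdős, P.: Some problems on random walk in space. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 353–367 (1951)

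Erdős, P., Taylor, S.J.: Some problems concerning the structure of random walk paths. Acta Mathematica Academiae Scientiarum Hungaricae **11**, 137–162 (1960)

Fasy, B.T., Lecci, F., Rinaldo, A., Wasserman, L., Balakrishnan, S., Singh, A.: Confidence sets for persistence diagrams. The Annals of Statistics **42**, 2301–2339 (2014)

Geshkovski, B., Rigollet, P., Sun, Y.: On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080 (2024)

Gut, A.: Law of the iterated logarithm for subsequences. Probability and Mathematical Statistics **7**, 27–58 (1986)

Hall, P., Ooi, H.: Attributing a probability to the shape of a probability density. The Annals of Statistics **32**, 2098–2123 (2004)

Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)

Kochen, S., Stone, C.: A note on the Borel–Cantelli lemma. Illinois Journal of Mathematics **8**, 248–251 (1964)

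Mammen, E., Marron, J.S., Fisher, N.I.: Some asymptotics for multimodality tests based on kernel density estimates. Probability Theory and Related Fields **91**, 115–132 (1992)

Ren, J.: Limit laws for shallow loops in planar Gaussian kernel density estimates. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11708798/v1

Silverman, B.W.: Using kernel density estimates to investigate multimodality. Journal of the Royal Statistical Society B **43**, 97–99 (1981)

Spitzer, F.: Some theorems concerning 2-dimensional Brownian motion. Transactions of the American Mathematical Society **87**, 187–197 (1958)

Stone, C.: A local limit theorem for nonlattice multi-dimensional distribution functions. The Annals of Mathematical Statistics **36**, 546–551 (1965)

Zaitsev, A.Yu.: Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. ESAIM: Probability and Statistics **2**, 41–108 (1998)

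Zaitsev, A.Yu.: Estimates for the strong approximation in multidimensional central limit theorem. In: Proceedings of the International Congress of Mathematicians, Beijing (2002). arXiv:math/0304373
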